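# Linear Dynamical Systems at the Parallel Cost of a Convolution

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-input, single-output linear dynamical system (SISO LDS) with $n$ states is a convolution with $n$ taps, together with feedback. Kaul (2019) showed that its outputs and gradients on $T$ inputs take $O(n(T/p+\log p))$ time on $p$ processors. We reduce this to $O((T\log n)/p+\log T)$, exactly and for every reachable system. This is optimal among circuits with bounded multipliers. Our construction accepts any circuit for polynomial multiplication, and with recent Fourier circuits it replaces Kaul's factor $n$ by $\sqrt{\log n}$. The main step is to show that a power series can be inverted within constant factors of both the work and the depth of one multiplication. This removes the $\log^*$ factor from the bound of Bini and Pan (1993).

## 1. Introduction

An LDS updates its state by the rule $s_{t+1}=As_t+Bx_t$. It has unbounded memory, and its behavior is well understood. Kaul (2019) proposed reachable SISO LDS as building blocks for sequence models and addressed their main drawback, which is that the update appears sequential. He parametrized them by their eigenvalues and ran each mode with a parallel scan (Blelloch, 1990; Martin & Cundy, 2018). This takes $O(n(T/p+\log p))$ time. The formulas require distinct, nonzero eigenvalues.

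A convolution with $n$ taps is much cheaper. With the fast Fourier transform (FFT), it needs $O(T\log n)$ operations (*work*), and its longest chain of dependent operations (*depth*) is logarithmic. Running an LDS amounts to dividing two power series, and several methods bring this close to the cost of a convolution.

| Method | Work | Depth |
|---|---|---|
| Blockwise division with a scan over blocks (folklore) | $T\log n$ | $\log T\,\log n$ |
| Reif & Tate (1990) | $T\log T$ | $\log T\,\log\log T$ |
| Bini & Pan (1993) | $T\log T$ | $\log T\,\log^*T$ |
| Bini & Pan (1993), any fixed $h$ | $T\log T\,\log^{(h)}T$ | $\log T$ |
| **This paper** | $T\log n$ | $\log T$ |

Here $\log^{(h)}$ is the $h$-fold logarithm, and every row uses the ordinary FFT. In machine learning, Parnichkun et al. (2024) reach work $O(T\log T)$ and depth $O(\log T)$ by sampling the transfer function at roots of unity. They avoid power series division by training a length-dependent substitute for the output vector. Their formula is undefined when an eigenvalue is one of the sampled roots, as it is for a running sum. To our knowledge, no earlier exact method attains the last row of the table, even for $T=2n$.

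### 1.1. Our Contributions

We state our bounds relative to the cost of multiplication. Call a pair of nondecreasing functions $\mu(m)\ge1$ and $\delta(m)\ge\log m$ *admissible* if, for all $m\ge2$, two polynomials of degree less than $m$ can be multiplied with work $O(m\mu(m))$ and depth $O(\delta(m))$. The FFT gives $\mu=\delta=\log m$. The Fourier circuits of Ye (2026), which build on work of OpenAI (2026) and of Alman, give $\mu=\sqrt{\log m}$ and $\delta=\log^{3/2}m$.

**Proposition 1.** *Up to a change of state basis, reachable SISO LDS with $n$ states are in bijection with unconstrained triples $(q,c,D)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Let $(\mu,\delta)$ be admissible and $T\ge n\ge2$. Given the parameters, an initial state and $T$ inputs, the forward and backward passes can be computed exactly, without divisions, with*
$$\text{work } O\big(T\mu(n)\big)\qquad\text{and}\qquad\text{depth } O\Big(\delta(n)\,\frac{\log T}{\log n}\Big).$$
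*In particular, each of the following times is achievable on $p$ processors:*
$$O\Big(\frac{T\log n}{p}+\log T\Big),\qquad O\Big(\sqrt{\log n}\,\Big(\frac Tp+\log p\Big)\Big).\tag{1}$$
*If the eigenvalues are used as parameters in place of $q$, the depth bound is unchanged and the work grows by an additive $O(n^{1+\varepsilon})$, for any fixed $\varepsilon>0$.*

Repeated, zero and unstable eigenvalues are all allowed. The older methods can also be run on faster multiplication circuits, so the work bound alone is not new. What is new is attaining it together with the depth bound.

The difficult case is when $T$ is comparable to $n$. It is settled by the next result.

**Proposition 2.** *Let $(\mu,\delta)$ be admissible and $N\ge2$. Given the first $N$ coefficients of a power series $f$ with $f(0)=1$, the first $N$ coefficients of $1/f$ can be computed with work $O(N\mu(N))$ and depth $O(\delta(N))$. In particular, work $O(N\log N)$ and depth $O(\log N)$ are achievable simultaneously.*

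Equivalently, these bounds hold for inverting a unit triangular Toeplitz matrix. The new idea is a preconditioner that makes the low-order coefficients of $f$ sparse.

Finally, Proposition 1 has a converse. Call a circuit for the forward pass from the zero state *bounded* if it meets two conditions. First, quantities that depend on the inputs $x_t$ are only added to one another, subtracted from one another, or multiplied by quantities that do not depend on the inputs. Second, these multipliers have modulus $O(1)$ whenever the system is a plain convolution with taps in $[-1,1]$. This adapts the model of Morgenstern (1973), and leaves computation on the parameters unrestricted.

**Proposition 3.** *Let $T\ge n\ge2$.*

*(a) Every circuit for the forward pass has depth at least $\log T$.*

*(b) For $T=2n$, any such circuit multiplies polynomials of degree less than $n$ with the same work and depth.*

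*(c) Every bounded circuit for the forward pass has work $\Omega(T\log n)$. The FFT version of our circuit is bounded.*

Thus the dependence on $n$ in Proposition 1 can be improved only by improving polynomial multiplication. For bounded circuits, the first time in (1) is optimal for all $n$, $T$ and $p$.

## 2. Linear Dynamical Systems

A SISO LDS with state $s_t\in\mathbb R^n$ is given by
$$s_{t+1}=As_t+Bx_t,\qquad y_t=Cs_t+Dx_t,\qquad 0\le t<T.$$
The *forward pass* computes all the $y_t$. The *backward pass* also receives numbers $\gamma_t$, the derivatives of a loss with respect to the outputs. It computes the gradient of $\sum_t\gamma_ty_t$ with respect to the parameters, the inputs and $s_0$.

### 2.1. Reachability

An LDS is *reachable* if suitable inputs take the zero state to any given state. Equivalently, $B,AB,\dots,A^{n-1}B$ is a basis. We use the classical canonical form (Kailath, 1980):
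$$A=\begin{pmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\-q_n&\cdots&-q_2&-q_1\end{pmatrix},\quad B=\begin{pmatrix}0\\\vdots\\0\\1\end{pmatrix},\quad C=(c_n,\dots,c_1).\tag{2}$$

**Lemma 1.** *Every system of the form (2) is reachable. Every reachable SISO LDS is similar to exactly one such system.*

*Proof.* For (2), the matrix $[B,AB,\dots,A^{n-1}B]$ has ones on its antidiagonal and zeros above it, so it is nonsingular. Given any reachable pair $(\tilde A,\tilde B)$, we must choose $q$ so that $\lambda^n+q_1\lambda^{n-1}+\dots+q_n$ is the characteristic polynomial of $\tilde A$. By the Cayley–Hamilton theorem, the map $\tilde A^i\tilde B\mapsto A^iB$ for $0\le i<n$ is then a similarity between the two pairs. It is the only one, so it determines $C$. ∎

### 2.2. Polynomial Representation

Put $q(z)=1+\sum_{k=1}^nq_kz^k$ and $c(z)=\sum_{k=1}^nc_kz^k$. Then $q(z)=\prod_i(1-\lambda_iz)$, where the $\lambda_i$ are the eigenvalues of $A$. The state of (2) is a window $s_t=(v_{t-n},\dots,v_{t-1})$ of a scalar sequence satisfying $v_t=x_t-\sum_{k=1}^nq_kv_{t-k}$. Identify sequences with their generating functions. For $s_0=0$,
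$$v\equiv x/q,\qquad y\equiv cv+Dx\pmod{z^T}.\tag{3}$$

### 2.3. Work and Depth

Our algorithms are circuits with two-input gates $+,-,\times$ and complex constants. The wiring and constants depend only on the dimensions. Arithmetic is exact, and a complex gate costs $O(1)$ real gates. A circuit with work $W$ and depth $\Delta$ can be scheduled on $p$ processors in $O(W/p+\Delta)$ steps (Brent, 1974).

Logarithms are to base two. We write $\Omega_L$ for the group of $L$-th roots of unity. The discrete Fourier transform (DFT) of length $L$ evaluates a polynomial of degree less than $L$ on $\Omega_L$.

Theorem 14.2 of Ye (2026), applied to a cyclic group, factors this transform into $\lceil\sqrt{\log L}\rceil$ matrices with $O(L\sqrt{\log L})$ nonzero entries in total. Summing each row by a balanced tree gives work $O(L\sqrt{\log L})$ and depth $O(\log^{3/2}L)$. This justifies the second admissible pair above, and it is our only use of that theorem.

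The following facts are standard.

**Lemma 2.** *Fix a constant $k$ and an admissible pair, and let $n\ge2$.*

*(a) A DFT or inverse DFT of power-of-two length $L\le n^k$ takes work $O(L\mu(n))$ and depth $O(\delta(n))$.*

*(b) Multiplying a polynomial of degree less than $K$ by one of degree less than $\min(K,n^k)$ takes work $O(K\mu(n))$ and depth $O(\delta(n))$.*

*Proof.* If $\zeta^2=\omega$, then $\omega^{ij}=\zeta^{i^2}\zeta^{-(i-j)^2}\zeta^{j^2}$. So a DFT of length $L\le n$ reduces to scalings and two products of polynomials of degree less than $L$ (Bluestein, 1970). A larger $L$ is a product of $O(k)$ powers of two, each at most $n$. The decomposition of Cooley & Tukey (1965) then uses $O(k)$ rounds of shorter transforms. For (b), cut the first factor into blocks as long as the second, multiply each block using (a), and add the overlaps. ∎

## 3. Inverting a Power Series

We prove Proposition 2 in a slightly more general form, which is needed in Section 4. Let $N\le n^k$ for a constant $k$, and abbreviate $\mu=\mu(n)$ and $\delta=\delta(n)$. We show that
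$$1/f\bmod z^N\ \text{ takes work } O(N\mu)\text{ and depth }O(\delta).\tag{4}$$
Proposition 2 is the case $n=N$. Note that $\log N=O(\delta)$. We may assume that $N$ is a power of two and exceeds any fixed constant.

Call a polynomial *$\sigma$-sparse* if it is a polynomial in $z^\sigma$. Equivalently, it is invariant under $z\mapsto\omega z$ for all $\omega\in\Omega_\sigma$. If $\sigma$ divides $L$, its values on $\Omega_L$ consist of $L/\sigma$ numbers, repeated. If its degree is less than $L$, one DFT of length $L/\sigma$ finds them.

### 3.1. Newton Iteration in the Frequency Domain

The Newton step $U\mapsto2U-gU^2$ doubles the number of correct coefficients in an approximation $U$ to $1/g$. Normally $U$ is truncated after each step, which requires a new round of transforms. Bini & Pan (1993) shorten the computation by overlapping successive steps, a technique called stream contraction. Our version performs all the steps on values at roots of unity. It keeps each iterate in blocks, as in sequential blockwise algorithms (Harvey, 2011), and controls the degree by discarding whole blocks.

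**Lemma 3.** *Let $N_j=N/2^j$ and $0\le J\le\log N$. Let $\sigma_0\le\dots\le\sigma_J\le N$ and $\ell_0\le\dots\le\ell_J\le N_J$ be powers of two. Let $L$ be the least power of two with*
$$L\ge N\Big(1+3\sum_{j=0}^J\frac1{\ell_j}\Big).$$
*Suppose that $g(0)=1$ and that $g\bmod z^{N_j}$ is $\sigma_j$-sparse for every $j\le J$. Given $g\bmod z^N$ and the seed $1/g\bmod z^{N_J}$, one can compute $1/g\bmod z^N$ in three stages:*

1. *simultaneous DFTs, $\ell_j$ of length $L/\sigma_j$ for each $j\le J$;*
2. *a circuit with work $O(\sum_j\ell_j^2L/\sigma_j)$ and depth $O(\sum_j\log(2\ell_j))$;*
3. *one inverse DFT of length $L$.*

*Proof.* Let $h_j=N_j/\ell_j$. A *level-$j$ list with slack $e$* is a tuple $u=(u_0,\dots,u_{\ell_j-1})$ of $\sigma_j$-sparse polynomials such that all exponents of $u_i$ lie in $[ih_j,\,ih_j+e]$. Write $\Sigma u$ for the sum of its entries. We use three operations.

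- *Cutting.* A $\sigma_j$-sparse polynomial of degree less than $N_j$ is the sum of a level-$j$ list with slack $h_j$. Entry $i$ consists of the terms with exponents in $[ih_j,(i+1)h_j)$.
- *Multiplying.* For level-$j$ lists, put $(u*u')_i=\sum_{a=0}^iu_au'_{i-a}$ for $i<\ell_j$. The slacks add. Every omitted product is divisible by $z^{\ell_jh_j}$, so $\Sigma(u*u')\equiv(\Sigma u)(\Sigma u')\pmod{z^{N_j}}$.
- *Regrouping.* For a level-$(j+1)$ list $u$ with slack $e$, let $\bar u_i$ be the sum of those $u_a$ with $\lfloor ah_{j+1}/h_j\rfloor=i$. Since $\sigma_j$ divides $\sigma_{j+1}$, this is a level-$j$ list. It has slack $e+h_j$, and $\Sigma\bar u=\Sigma u$.

Cut the seed into a level-$J$ list $u^{(J)}$. For $j=J-1,\dots,0$, cut $g\bmod z^{N_j}$ into a level-$j$ list $g^{(j)}$, regroup $u^{(j+1)}$ into $\bar u$, and set
$$u^{(j)}=2\bar u-g^{(j)}*\bar u*\bar u.\tag{5}$$
Since $1-g(2U-gU^2)=(1-gU)^2$, induction gives $\Sigma u^{(j)}\equiv1/g\pmod{z^{N_j}}$.

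The list $u^{(j)}$ has slack $e_j$, where $e_J=h_J$ and $e_j=2e_{j+1}+3h_j$. Dividing by $N_j$ gives
$$\frac{e_j}{N_j}=\frac{e_{j+1}}{N_{j+1}}+\frac3{\ell_j}.$$
Hence $e_0\le3N\sum_j1/\ell_j$, and $\deg\Sigma u^{(0)}<N+e_0\le L$. So $\Sigma u^{(0)}$ is determined by its values on $\Omega_L$.

Cutting is applied only to the given data. Stage 1 evaluates the resulting entries on $\Omega_L$. All later operations are sums and products of polynomials, so stage 2 performs them pointwise. At level $j$ there are only $L/\sigma_j$ distinct computations, and (5) takes work $O(\ell_j^2)$ and depth $O(\log(2\ell_j))$ in each. We regroup $u^{(j)}$, or sum it if $j=0$, at these same $L/\sigma_j$ points and within the same bounds. Repeating values for the next level requires no gates. Stage 3 interpolates $\Sigma u^{(0)}$, whose first $N$ coefficients are the answer. ∎

### 3.2. The Obstacle

For an arbitrary $g$ with $g(0)=1$, we can take $\sigma_j=\ell_j=1$, $J=\log N$ and the seed $1$. Then $L=O(N\log N)$, and the ordinary FFT gives
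$$1/g\bmod z^N\ \text{ with work } O(N\log^3N)\text{ and depth }O(\log N).\tag{6}$$

The excess work has two sources. One is that $L$ is much larger than $N$, which can be cured by making $\sum_j1/\ell_j$ converge. The other is that every level needs a transform of the full length $L$, even though level $j$ reads only $N/2^j$ coefficients. A longer seed reduces the number of levels, but computing that seed takes another round of transforms. Repeating this until the overhead is constant takes about $\log^*N$ rounds.

If the $\sigma_j$ grew geometrically, the transform lengths would have a geometric sum. Root squaring creates such sparsity, since $f(z)f(-z)$ is $2$-sparse. It has been used for reciprocals and recurrences by Schönhage (2000) and Bostan & Mori (2021). However, $i$ squarings in succession need $i$ rounds, and performing them all at once multiplies the degree by $2^i$.

### 3.3. Explicit Sparsification

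Lemma 3 needs high sparsity only at low orders. We therefore apply the $i$-th squaring to just the first $N/4^i$ coefficients. This truncation more than pays for the growth in degree, so all the squarings can run side by side.

**Lemma 4.** *Let $I=\lfloor\frac12\log N\rfloor$ and $f(0)=1$. For $1\le i\le I$, define*
$$f_i=f\bmod z^{N/4^i},\qquad P_i(z)=\prod_{\omega\in\Omega_{2^i}\setminus\Omega_{2^{i-1}}}f_i(\omega z),\qquad P=\prod_{i=1}^IP_i.\tag{7}$$
*Then $P(0)=1$, $\deg P<N/2$, and $fP\bmod z^{N/4^m}$ is $2^m$-sparse for every $0\le m\le I$. Computing $P$ takes work $O(N\mu)$ and depth $O(\delta)$.*

*Proof.* Every factor has constant term $1$. The set $\Omega_{2^i}\setminus\Omega_{2^{i-1}}$ is a coset of $\Omega_{2^{i-1}}$. So $P_i$ is $2^{i-1}$-sparse, and $\deg P_i<2^{i-1}N/4^i=N/2^{i+1}$. Summing over $i$ gives $\deg P<N/2$.

Fix $m$. For $i\le m$ we have $f_i\equiv f\pmod{z^{N/4^m}}$, and therefore
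$$fP_1\cdots P_m\equiv\prod_{\omega\in\Omega_{2^m}}f(\omega z)\pmod{z^{N/4^m}}.$$
The right side is a series in $z^{2^m}$. Each remaining factor $P_{m+1},\dots,P_I$ is also $2^m$-sparse. This proves the sparsity claim.

To compute $P$, do the following for all $i$ in parallel. Put $L_i=N/2^i$, which is a multiple of $2^i$, and evaluate $f_i$ on $\Omega_{L_i}$. For $\xi\in\Omega_{L_i}$, the value $P_i(\xi)$ is the product of $f_i$ over one coset of $\Omega_{2^{i-1}}$ in $\Omega_{L_i}$. The cosets are disjoint, so all these products together take fewer than $L_i$ multiplications and depth less than $i$. Interpolate $P_i$, using $\deg P_i<L_i$. Then evaluate it on $\Omega_N$ by a DFT of length $N/2^{i-1}$.

Next form the values of $P_iP_{i+1}\cdots P_I$ on $\Omega_N$, for $i=I,\dots,1$. This product is $2^{i-1}$-sparse, so step $i$ is one layer of at most $N/2^{i-1}$ multiplications. An inverse DFT of length $N$ recovers $P$.

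There are four rounds of transforms, of total length $O(N)$. The other gates contribute work $O(N)$ and depth $O(\log N)$. Lemma 2 finishes the proof. ∎

*Proof of (4) and Proposition 2.* Compute $P$ by Lemma 4, and then $g=fP\bmod z^N$. Set
$$J=\lceil3\log\log N\rceil,\qquad\sigma_j=2^{\lfloor j/2\rfloor},$$
and let $\ell_j$ be the least power of two that is at least $(j+1)^2$. For large $N$ we have $J\le\log N$ and $\ell_J\le N_J$. Since $N_j\le N/4^{\lfloor j/2\rfloor}$, Lemma 4 shows that $g\bmod z^{N_j}$ is $\sigma_j$-sparse.

Compute the seed $1/g\bmod z^{N_J}$ by (6). Since $N_J\le N/\log^3N$, this takes work $O(N)$ and depth $O(\log N)$.

Now apply Lemma 3. We have $1+3\sum_j1/\ell_j\le1+\pi^2/2<8$, so $L\le8N$. By Lemma 2, the work is
$$O\Big(N\mu\sum_{j\ge0}\frac{(j+1)^4}{2^{\lfloor j/2\rfloor}}\Big)=O(N\mu),$$
and the depth is $O(\delta+J\log J)=O(\delta)$. One more multiplication gives $1/f\equiv P\cdot(1/g)\pmod{z^N}$. ∎

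## 4. Parallelizing LDS on Long Sequences

When $T$ is polynomial in $n$, equations (3) and (4) already give the forward pass. We first extend this to all $T$. We then treat gradients and prove the lower bounds.

### 4.1. Cyclic Reduction

We use cyclic reduction, which is known in filter design as scattered look-ahead (Parhi & Messerschmitt, 1989). Choosing a radix near $2n$ halves the data at each level and leaves only $O(\log T/\log n)$ levels.

**Lemma 5.** *Let $q(0)=1$, $\deg q\le n$ and $T\ge n\ge2$. Given $q$ and $x$, computing $x/q\bmod z^T$ takes work $O(T\mu)$ and depth $O(\delta\log T/\log n)$.*

*Proof.* Let $r$ be the least power of two with $r\ge2n$. Since $r^2<16n^2\le n^6$, Lemma 2 and (4) apply to lengths up to $r^2$.

We solve a batched problem: given one denominator $q$ and $m$ numerators $u$, compute each $v=u/q\bmod z^K$, where $K$ is a power of two. If $K\le r^2$, invert $q$ by (4) and perform $m$ multiplications. This takes work $O(mK\mu)$ and depth $O(\delta)$. Otherwise there are three steps.

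*Change the denominator.* Define $G$ and $Q$ by
$$G(z^r)=\prod_{\omega\in\Omega_r}q(\omega z)=q(z)Q(z).$$
Then $G(0)=1$, $\deg G\le n<r$ and $\deg Q<r^2$. Evaluate $q$ on $\Omega_{r^2}$ and multiply over each coset of $\Omega_r$. This gives $G$ on $\Omega_r$, from which we interpolate it. Compute $1/q\bmod z^{r^2}$ by (4), and multiply by $G(z^r)$ modulo $z^{r^2}$ to obtain $Q$. Finally compute $w=Qu\bmod z^K$ for each numerator, so that
$$G(z^r)\,v\equiv w\pmod{z^K}.$$

*Recurse on $n$ residues.* This congruence separates by residue modulo $r$. For $0\le\rho<r$,
$$\sum_{b<K/r}v_{br+\rho}z^b\equiv\frac1{G(z)}\sum_{b<K/r}w_{br+\rho}z^b\pmod{z^{K/r}}.$$
Solve these only for $\rho=r-n,\dots,r-1$. That is one batched problem, with denominator $G$ and $mn$ numerators of length $K/r$. It returns the last $n$ entries of every length-$r$ block of every $v$.

*Fill the blocks.* Put $q_0=1$, $q_l=0$ for $l>n$, and $v_t=0$ for $t<0$. For block $b$ and $0\le i<r$,
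$$\sum_{l=0}^{i}q_lv_{br+i-l}=u_{br+i}-\sum_{l=i+1}^nq_lv_{br+i-l}.$$
The sums on the right involve only $v_{br-n},\dots,v_{br-1}$, which are known. One polynomial product finds all of these sums. Multiplying the right side by $1/q$ modulo $z^r$ then gives the block. All blocks are filled in parallel.

Apart from the recursive call, the work is $O(r^2\mu+mK\mu)=O(mK\mu)$ and the depth is $O(\delta)$. The call has $mn\cdot K/r\le mK/2$ entries, so the work sums geometrically. There are at most $1+\log K/\log r$ levels. Take $m=1$ and $T\le K<2T$. ∎

### 4.2. Outputs and Gradients

*Proof of Proposition 1.* The parametrization is Lemma 1. For $s_0=0$, the forward pass follows from (3), Lemma 5 and Lemma 2(b).

For a general $s_0=(v_{-n},\dots,v_{-1})$, prepend the $n$ inputs given by the coefficients of
$$q(z)\sum_{i=0}^{n-1}v_{i-n}z^i\ \bmod z^n.$$
By (3), they take the zero state to $s_0$. Run the system on the resulting $T+n\le2T$ inputs and discard the first $n$ outputs.

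If the parameters are eigenvalues, first expand $q=\prod_i(1-\lambda_iz)$. Use a product tree of arity $a=\lceil n^{\varepsilon/2}\rceil$, which has $O(1+1/\varepsilon)$ levels. A node with $m$ leaves evaluates its children at $O(m)$ roots of unity by the FFT, multiplies the values, and interpolates. Each level takes work $O(an\log n)$ and depth $O(\log n)$. The totals are $O(n^{1+\varepsilon})$ and $O(\log n)$. The eigenvalues may be supplied through real and imaginary parts, as in Kaul (2019).

For the backward pass we use the theorem of Kaltofen & Singer (1991): if a circuit with work $W$ and depth $\Delta$ computes a polynomial, then a circuit with work $O(W)$ and depth $O(\Delta)$ computes all its first partial derivatives. The construction introduces no divisions. Apply it to $\sum_t\gamma_ty_t$, which adds work $O(T)$ and depth $O(\log T)$ to the forward pass.

The times (1) follow by inserting the two admissible pairs and using $\log T\le T/p+\log p$. ∎

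The method is summarized below.

> **Parameters:** $q,c\in\mathbb R^n$ and $D\in\mathbb R$, unconstrained.
>
> **Algorithm:** Compute $v=x/q\bmod z^T$ by Lemma 5 and return $y=cv+Dx \bmod z^T$. Whenever a reciprocal $1/f$ is needed, form $P$ by (7), invert $fP$ by (5), and multiply by $P$.
>
> **States (optional):** Read off $s_t=(v_{t-n},\dots,v_{t-1})$.

For $s_0=0$, the entire parameter Jacobian is available at the same cost. Differentiating (3) gives the familiar filter identities
$$\partial y/\partial c_k=z^k\,x/q,\qquad\partial y/\partial q_k=-z^k\,cx/q^2,$$
so these $2n$ columns are shifts of two sequences. See Yu & Fazekas (2025) for related formulas and implementations.

The method also runs any $n$-state LDS with $d$ inputs and one output from the zero state, given its transfer function. By Cramer's rule, $y=\big(\sum_{i=1}^dc^{(i)}x^{(i)}\big)/q+Dx$, where $q=\det(I-zA)$ and $\deg c^{(i)}\le n$. The work is $O(dT\mu)$ and the depth grows by $O(\log d)$. In this case the parametrization does not guarantee reachability.

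### 4.3. Lower Bounds

*Proof of Proposition 3.* (a) With $q(z)=1-z$, $c(z)=z$ and $D=1$, the last output is $x_0+\dots+x_{T-1}$. Any circuit therefore has depth at least $\log T$ and work at least $T-1$.

(b) With $q(z)=1$ and $D=0$, the system is the plain convolution $y=cx$. Here $c/z$ is an arbitrary polynomial of degree less than $n$. If $\deg x<n$, the $2n$ outputs contain the whole product.

(c) Fix the parameters of a plain convolution with taps in $[-1,1]$. A bounded circuit with work $W$ becomes a linear circuit whose multipliers have modulus at most a constant $\beta\ge2$. By Morgenstern (1973), every minor of the matrix it computes has modulus at most $\beta^W$.

By (a) we may assume $n\ge9$. Let $m$ be the largest integer of the form $2^k-1$ with $3m\le n$. Then $m\ge3$ and $m+1>n/6$. There is a $\pm1$ sequence $\eta$ of period $m$ whose periodic autocorrelation is $-1$ at every nonzero shift (Golomb, 1967). Its circulant matrix $E=(\eta_{i-j})$ satisfies
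$$EE^\top=(m+1)I-\mathbf 1\mathbf 1^\top,\qquad\text{so}\qquad|\det E|=(m+1)^{(m-1)/2}.$$
Take $c_l=\eta_l$ for $1\le l<2m$, and $c_l=0$ otherwise. Select the inputs at times $3mb+j$ and the outputs at times $3mb+m+i$, for $0\le i,j<m$ and $0\le b<\lfloor T/(3m)\rfloor$. Within one block the matrix entry is $c_{m+i-j}=\eta_{i-j}$. Between different blocks the lag is negative or exceeds $3m$, so the entry is zero. Therefore
$$W\log\beta\ge\Big\lfloor\frac T{3m}\Big\rfloor\frac{m-1}2\log(m+1)=\Omega(T\log n).$$

It remains to check that our forward pass is bounded when every transform is an ordinary FFT. Apart from additions and subtractions, input-dependent sequences are only multiplied by $D$, by $c$, and by the polynomials $q$, $Q$ and truncations of $1/q$ at each level of Lemma 5. For a plain convolution, $D=0$ and the last three equal $1$ at every level. In each product, absorb the normalization $1/L$ into the transform of the fixed factor. Its entries then have modulus at most $1$, and all other multipliers are roots of unity. ∎

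## 5. Future Work

Our results concern exact arithmetic and asymptotic cost. We have not analyzed rounding error. Root squaring and the untruncated parts of the Newton iterates can produce large intermediate values, so a numerically stable version would be the next step toward practical use. For eigenvalue parameters, the extra $n^{1+\varepsilon}$ work matters when $T$ is close to $n$, and we do not know how to make it quasi-linear at logarithmic depth. It would also be interesting to find an analogue of Lemma 4 for the exponential of a power series.
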